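# Unique Solvability of Quasi-Newton Subproblems for Monotone Vector Fields on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

A step of the quasi-Newton scheme of Adly, Ngai and Nguyen solves an inclusion in which a set-valued vector field is pulled back by a retraction and a vector transport. We ask on which finite dimensional Hadamard manifolds these two maps can be chosen so that, as in Minty's theorem, the step has exactly one solution for every residual and every convex subdifferential. Retractions are taken to be diffeomorphisms onto the manifold, and transports to be invertible.

For scalar operators, such a choice exists exactly on homogeneous manifolds. It can agree with parallel translation to first order exactly on symmetric spaces, where the transport is unique and explicit. If the operator ranges over any nonempty open set of symmetric positive definite operators, the manifold must be flat. If only uniqueness is required for such a set, the retraction may be partially defined, and the transport agrees with parallel translation to first order, then the possible manifolds are exactly those of constant curvature.

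*Keywords:* Variational inclusion, monotone vector field, quasi-Newton method, vector transport, Hadamard manifold, Killing field.

*2020 Mathematics Subject Classification:* 47H05, 65K15, 53C24, 53C35.

## 1. Introduction

Let $\mathbb M$ be a Hadamard manifold of finite dimension $n\ge2$, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Given a smooth vector field $\xi$ and a set-valued vector field $\Pi$, consider the inclusion

$$0_p\in\xi(p)+\Pi(p),\qquad p\in\mathbb M. \tag{1.1}$$

Adly, Ngai and Nguyen [2] approximate its solutions by a scheme built from a retraction $R$ and a vector transport $\mathcal T$. At the iterate $p$, with residual $a=\xi(p)$ and a linear operator $B$ on $T_p\mathbb M$, one solves

$$0_p\in a+Bu+\mathcal T_u^{-1}\Pi(R_p(u)) \tag{1.2}$$

and moves to $R_p(u)$. For the exponential map and parallel translation, [2, Theorem 4.8] solves (1.2) near a metrically regular solution of (1.1). Uniqueness and steps far from a solution are not considered there.

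In Euclidean space, monotonicity settles both points. Call $B$ *positive* if $\langle Bu,u\rangle>0$ for $u\ne0$. We recall a classical consequence of Minty's theorem.

**Theorem 1.1.** ([17]) *If $\Pi$ is maximal monotone on $\mathbb R^n$ and $B$ is positive, then $0\in a+Bu+\Pi(p+u)$ has exactly one solution for all $a,p\in\mathbb R^n$.*

This is what makes proximal gradient and variable metric steps well defined. On Hadamard manifolds, the case $a=0$, $B=\lambda I$ of (1.2), with the exponential map and parallel translation, is the resolvent studied in [9, 15]. The Riemannian proximal gradient subproblem of Huang and Wei [12] has an optimality condition of the form (1.2). That subproblem is nonconvex in general, and they work with stationary points. A related obstruction appears in [14, 19]: the functions $\langle a,\exp_p^{-1}(\cdot)\rangle$ are all affine only in flat space. These works leave open whether a better choice of $(R,\mathcal T)$ could restore Theorem 1.1.

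We answer this question. In the table below, each requirement is imposed for all $a\in T_p\mathbb M$ and all subdifferentials $\Pi$ of proper lower semicontinuous convex functions. The pairs $(R,\mathcal T)$ are those of Definition 2.1. "Tangent" means that $\mathcal T$ agrees with parallel translation to first order.

| Operators $B$ | Requirement on $(R,\mathcal T)$ | Possible exactly when $\mathbb M$ is |
|---|---|---|
| $\lambda I$, $\lambda>0$ | exactly one solution | homogeneous |
| $\lambda I$, $\lambda>0$ | exactly one solution, $\mathcal T$ tangent | symmetric |
| $\lambda I$, $\lambda>0$ | exactly one solution, $\mathcal T$ bounded | flat |
| a nonempty open set of symmetric positive operators | exactly one solution | flat |
| a nonempty open set of symmetric positive operators | at most one solution, $\mathcal T$ tangent | of constant curvature |
| all symmetric positive operators | at most one solution | of constant curvature |

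In particular, the pair used for the Broyden update in [2] loses uniqueness on every nonflat Hadamard manifold. For scalar $B$ on a symmetric space, the remedy is to multiply parallel translation by the hyperbolic cosine of the square root of the Jacobi operator. On positive definite matrices this gives the transport $a\mapsto\frac12(ap^{-1}q+qp^{-1}a)$.

The sufficiency of constant curvature rests on a classical idea, the correspondence between Euclidean and hyperbolic vector fields in the projective model. It goes back to Pogorelov [18] and was used for one-sided Lipschitz fields in [7]. Projective charts were used in optimization in [16]. To our knowledge the characterizations above are new.

Section 2 translates solvability of (1.2) into properties of a single-valued field. Section 3 shows that uniqueness forces the transport to consist of Killing fields, and proves the first three rows. Section 4 studies these fields at infinity and proves the last three.

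## 2. Notations and preliminaries

We use standard facts on Hadamard manifolds from [4] and on symmetric spaces from [11]. Write $\log_p=\exp_p^{-1}$, let $P_v$ be parallel translation along $\exp_p(tv)$, $0\le t\le1$, and put

$$Z_p(q)=-\log_qp=\operatorname{grad}\tfrac12d(p,\cdot)^2(q).$$

Each $\log_q$ is $1$-Lipschitz, the distance between two geodesics is convex, and $\langle\nabla_wZ_p,w\rangle\ge\|w\|^2$. If $\mathcal R$ is the curvature tensor, the Jacobi operator $K_v=-\mathcal R(\cdot,v)v$ is symmetric and positive semidefinite.

A field $\Pi$ is *monotone* [6] if, for every nonconstant geodesic $\gamma:[0,1]\to\mathbb M$,

$$\langle w,\gamma'(1)\rangle-\langle v,\gamma'(0)\rangle\ge0\qquad\text{for }v\in\Pi(\gamma(0)),\ w\in\Pi(\gamma(1)).$$

It is *strictly* monotone if the inequality is strict. It is *strongly* monotone if the left side is at least $\sigma\|\gamma'\|^2$ for a fixed $\sigma>0$. Thus $Z_p$ is strongly monotone.

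A monotone $\Pi$ has the *surjectivity property* if $Z_z+\Pi$ has a zero $J(z)$, necessarily unique, for each $z$. See [5] for the relation of this property to maximality. Convex functions $g$ are always proper and lower semicontinuous, and

$$\partial g(x)=\{v: g(y)\ge g(x)+\langle v,\log_xy\rangle\text{ for all }y\}.$$

The field $\partial g$ has the surjectivity property, with $J(z)$ the minimizer of $g+\frac12d(z,\cdot)^2$ [9, 15].

A smooth field $X$ is *Killing* if and only if $\langle X,\gamma'\rangle$ is constant along each geodesic. Adding a Killing field therefore preserves each kind of monotonicity. A Killing field restricts to a Jacobi field along geodesics, so

$$\tfrac12\tfrac{d^2}{dt^2}\|X(\gamma(t))\|^2=\|\nabla_{\gamma'}X\|^2+\langle K_{\gamma'}X,X\rangle\ge0. \tag{2.1}$$

If $\mathbb M$ is symmetric, each $a\in T_p\mathbb M$ extends to a unique Killing field $X$ with $\nabla X(p)=0$. The Jacobi equation gives

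$$X(\exp_pv)=P_v\cosh\big(\sqrt{K_v}\big)a,\qquad D\exp_p(v)=P_v\frac{\sinh\sqrt{K_v}}{\sqrt{K_v}}. \tag{2.2}$$

**Definition 2.1.** A *pair* $(R,\mathcal T)$ consists of the following data, smooth in $(p,u)$:

- diffeomorphisms $R_p:D_p\to\mathbb M$, where $D_p\subset T_p\mathbb M$ is an open neighborhood of $0$, with $R_p(0)=p$ and $DR_p(0)=I$;
- linear isomorphisms $\mathcal T_u:T_p\mathbb M\to T_{R_p(u)}\mathbb M$, for $u\in D_p$, with $\mathcal T_0=I$.

These are the retractions and transports of [1, 2], with invertibility required and $D_p\neq T_p\mathbb M$ allowed. Bijectivity of $R_p$ is in any case forced by unique solvability, as one sees by taking for $g$ the indicator of a point.

Fix $p$, put $\phi=R_p^{-1}$, and define

$$X_a(q)=\mathcal T_{\phi(q)}a,\qquad Y_{a,B}(q)=\mathcal T_{\phi(q)}\big(a+B\phi(q)\big).$$

Then $u$ solves (1.2) exactly when $R_p(u)$ is a zero of $Y_{a,B}+\Pi$. The pair is *tangent* at $p$ if $\nabla X_a(p)=0$ for all $a$. Parallel translation and the differential of the exponential map are both tangent.

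**Definition 2.2.** Let $\mathcal B$ be a nonempty set of positive operators on $T_p\mathbb M$. A pair is *univalent* for $\mathcal B$ at $p$ if (1.2) has at most one solution for all $a\in T_p\mathbb M$, all $B\in\mathcal B$ and all $\Pi=\partial g$ with $g$ convex. It is *well posed* if there is always exactly one solution.

A well posed pair has $D_p=T_p\mathbb M$, since for $g=0$ the solution is $-B^{-1}a$. The next two lemmas treat uniqueness and existence separately.

**Lemma 2.3.** *For a vector field $Y$, the following are equivalent.*

(i) *$Y$ is strictly monotone.*

(ii) *$Y+\Pi$ has at most one zero for every monotone $\Pi$.*

(iii) *$Y+\partial g$ has at most one zero for every Lipschitz convex $g:\mathbb M\to\mathbb R$.*

**Proof.** The implications (i)⇒(ii)⇒(iii) are immediate. Suppose (i) fails along a geodesic $\gamma$ from $x$ to $y\ne x$, so that

$$\langle Y(y),\gamma'(1)\rangle\le s:=\langle Y(x),\gamma'(0)\rangle.$$

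Take $z=\gamma(2)$ if $s\ge0$ and $z=\gamma(-1)$ otherwise. On $C=\gamma([0,1])$, the convex function $g_1=|s|\,d(z,\cdot)/\|\gamma'\|$ has gradient $-s\gamma'/\|\gamma'\|^2$.

For $o\in\{x,y\}$ put $v_o=-Y(o)-\operatorname{grad}g_1(o)$. Then $\langle v_x,\gamma'(0)\rangle=0$ and $\langle v_y,\gamma'(1)\rangle\ge0$. Hence $\langle v_o,\log_oc\rangle\le0$ for all $c\in C$. Since $\log_o$ is $1$-Lipschitz,

$$\langle v_o,\log_oq\rangle\le L\,d(q,C)\quad\text{for all }q,\qquad L=\max(\|v_x\|,\|v_y\|).$$

Thus $x$ and $y$ are both zeros of $Y+\partial g$ for $g=g_1+L\,d(\cdot,C)$. □

**Lemma 2.4.** *Let $Y$ be continuous and let $\Pi$ have the surjectivity property. Then $Y+\Pi$ has a zero if $\operatorname{dom}\Pi$ is bounded, or if, for every $z$,*

$$\langle Y(q),Z_z(q)\rangle/d(z,q)\to+\infty\quad\text{as }d(z,q)\to\infty. \tag{2.3}$$

*Every strongly monotone $Y$ satisfies* (2.3).

**Proof.** The map $J$ is nonexpansive. Indeed, if $J(z)\ne J(z')$, consider the distance between the geodesics from $J(z)$ to $z$ and from $J(z')$ to $z'$. It is convex, and its initial derivative is nonnegative by monotonicity of $\Pi$.

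Fix $p$, and for $t\in[0,1]$ put

$$Y_t=(1-t)Z_p+tY,\qquad F_t(q)=J\big(\exp_q(-Y_t(q))\big).$$

The fixed points of $F_t$ are the zeros of $Y_t+\Pi$, and $F_0\equiv J(p)$. By homotopy invariance of the Brouwer degree on $\mathbb M\cong\mathbb R^n$, it suffices to bound these zeros uniformly in $t$. This is clear if $\operatorname{dom}\Pi$ is bounded.

Otherwise choose $z$ and $w\in\Pi(z)$. At a zero $q$, monotonicity gives $\langle Y_t(q),Z_z(q)\rangle\le\|w\|d(z,q)$. This bounds $q$ if $Y$ and $Z_p$ both satisfy (2.3). Finally, strong monotonicity of $Y$ gives

$$\langle Y(q),Z_z(q)\rangle\ge\sigma d(z,q)^2-\|Y(z)\|d(z,q),$$

and the same estimate applies to $Z_p$. □

**Remark 2.5.** For the exponential map and parallel translation, and for any positive $B$, the field $Y_{a,B}$ satisfies (2.3). To see this, put $v=\log_pq$ and note that

$$\langle Y_{a,B}(q),Z_p(q)\rangle=\langle a+Bv,v\rangle,\qquad \|Y_{a,B}(q)\|=O(1+\|v\|),\qquad \|Z_z-Z_p\|\le d(p,z).$$

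So this subproblem always has a solution when $\Pi$ has the surjectivity property. Only uniqueness can fail. □

## 3. Subproblems with a scalar operator

The following lemma underlies all our necessary conditions.

**Lemma 3.1.** *A pair is univalent for $\mathcal B$ at $p$ if and only if both conditions below hold.*

(i) *Each $X_a$ is Killing. Equivalently, along the geodesic $\gamma:[0,1]\to\mathbb M$ from any $x$ to any $y$, the vector*

$$\mu(x,y)=\mathcal T^*_{\phi(\gamma(t))}\gamma'(t)\in T_p\mathbb M$$

*does not depend on $t$.*

(ii) *For all $x\ne y$ and $B\in\mathcal B$,*

$$\big\langle\mu(x,y),B(\phi(y)-\phi(x))\big\rangle>0. \tag{3.1}$$

**Proof.** Put $m_t=\mathcal T^*_{\phi(\gamma(t))}\gamma'(t)$. By Lemma 2.3, univalence means that

$$\langle a,m_1-m_0\rangle+\langle B\phi(y),m_1\rangle-\langle B\phi(x),m_0\rangle>0$$

for all $a$, all $B\in\mathcal B$ and all $x\ne y$. An affine function of $a$ is everywhere positive exactly when it is a positive constant. The condition is therefore $m_0=m_1$ together with (3.1). Since $\langle a,m_t\rangle=\langle X_a,\gamma'(t)\rangle$, the equality $m_0=m_1$ on all segments is equivalent to (i). □

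**Theorem 3.2.** *The following are equivalent.*

(a) *$\mathbb M$ is homogeneous.*

(b) *Some pair is well posed for $\{\lambda I:\lambda>0\}$ at every point.*

(c) *Some pair is univalent at one point for one positive operator.*

*The pair in* (b) *can be chosen so that* (1.2), *with $B=\lambda I$, has exactly one solution for every $\Pi$ with the surjectivity property.*

**Proof.** Clearly (b) implies (c). Under (c), the Killing fields $X_a$ span every tangent space. They are complete because $\mathbb M$ is. All orbits of the isometry group are therefore open, and connectedness gives (a).

Assume (a). A homogeneous Hadamard manifold admits a simply transitive Lie group of isometries [3, 10]. Let $V$ be the $n$-dimensional space of Killing fields of this group. Evaluation at any point is an isomorphism from $V$ onto the tangent space. Given $p$ and $a\in T_p\mathbb M$, let $X_a\in V$ take the value $a$ at $p$, and define

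$$T_{p,q}a=X_a(q),\qquad\phi(q)=T_{p,q}^{-1}Z_p(q).$$

The equation $\phi(q)=u$ says that $q$ is a zero of the strongly monotone field $Z_p-X_u$. By Lemmas 2.3 and 2.4 with $\Pi=0$, the map $\phi$ is a bijection onto $T_p\mathbb M$.

Differentiating $Z_p(q)=X_{\phi(q)}(q)$ gives, with $u=\phi(q)$,

$$\nabla_wZ_p=\nabla_wX_u+T_{p,q}D\phi(w).$$

Since $\nabla X_u$ is skew-symmetric, $\langle T_{p,q}D\phi(w),w\rangle\ge\|w\|^2$. So $\phi$ is a diffeomorphism. At $q=p$ we have $u=0$ and $D\phi=I$.

Hence $R_p=\phi^{-1}$ and $\mathcal T_u=T_{p,R_p(u)}$ form a pair, smooth in $p$ by the inverse function theorem. For this pair,

$$Y_{a,\lambda I}=X_a+\lambda Z_p, \tag{3.2}$$

which is strongly monotone. Lemmas 2.3 and 2.4 finish the proof. □

For a tangent pair, the linearization of $\xi$ at $p$ is its covariant derivative. This natural normalization determines both the geometry and the transport.

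**Theorem 3.3.** *Suppose that a pair is tangent at $p$ and univalent there for one positive operator. Then $\mathbb M$ is symmetric, and*

$$\mathcal T_u=P_v\cosh\sqrt{K_v},\qquad v=\log_pR_p(u),\quad u\in D_p. \tag{3.3}$$

*Conversely, let $\mathbb M$ be symmetric. The* canonical pair, *given by $R=\operatorname{Exp}$ and* (3.3), *is tangent and well posed for $\{\lambda I:\lambda>0\}$ at every point. Unique solvability holds for every $\Pi$ with the surjectivity property.*

**Proof.** The Lie derivative of $\mathcal R$ along the Killing field $X_a$ vanishes. Since $\nabla X_a(p)=0$, this identity reads $\nabla_a\mathcal R=0$ at $p$. The manifold is homogeneous by Theorem 3.2, so $\nabla\mathcal R=0$ everywhere. Being complete and simply connected, $\mathbb M$ is symmetric, and (2.2) gives (3.3).

Conversely, (3.3) defines invertible maps because $K_v\ge0$. By (2.2), the resulting fields $X_a$ are Killing with $\nabla X_a(p)=0$. Since $K_vv=0$, we have $\mathcal T_vv=P_vv=Z_p(\exp_pv)$. Thus (3.2) holds again. □

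**Example 3.4.** On positive definite matrices with the metric $\operatorname{tr}(p^{-1}ap^{-1}c)$, the Killing field with value $a$ and zero derivative at $p$ is $\frac12(ap^{-1}q+qp^{-1}a)$. The canonical step with $B=\lambda I$ is therefore

$$0\in\tfrac12\big(ap^{-1}q+qp^{-1}a\big)-\lambda\log_qp+\Pi(q).$$

For $\Pi=\partial g$ it has exactly one solution, whatever the residual $a$ and the parameter $\lambda>0$. □

The next theorem covers all isometric transports. It also covers the stationarity condition for

$$\min_u\ \langle a,u\rangle+\tfrac12\langle Bu,u\rangle+g(R_p(u))$$

with $B$ symmetric, which is (1.2) with $\mathcal T_u=(DR_p(u)^*)^{-1}$.

**Theorem 3.5.** *Let a pair be univalent at $p$ for one positive operator. If $\sup_{u\in D_p}\|\mathcal T_u\|<\infty$, or if $\mathcal T_u=(DR_p(u)^*)^{-1}$ on $D_p$, then $\mathbb M$ is flat.*

**Proof.** In the first case, $\|X_a\|^2$ is bounded and, by (2.1), convex along every complete geodesic. It is therefore constant, and (2.1) gives $\nabla X_a=0$.

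In the second case, $X_a=\operatorname{grad}\langle a,\phi\rangle$. Then $\nabla X_a$ is both symmetric and skew-symmetric, so it vanishes again.

In either case $\mathbb M$ has a parallel frame, and $\mathcal R=0$. □

On a flat Hadamard manifold, the Euclidean pair is well posed for all positive operators by Theorem 1.1. This completes the first three rows of the table.

## 4. Subproblems with a variable metric

Call $\mathcal B$ *transitive* if $\{Be:B\in\mathcal B\}$ spans $T_p\mathbb M$ for every $e\ne0$. Any nonempty open set of symmetric positive operators is transitive. So is the set of all sufficiently small rank-one modifications of a positive operator.

The key step is to pass to infinity in (3.1).

**Lemma 4.1.** *Let a pair be univalent for $\mathcal B$ at $p$, and let $\gamma$ be a unit speed ray from $p$. Suppose that, for some $t_k\to\infty$,*

$$\|\phi(\gamma(t_k))\|\to\infty,\qquad\frac{\phi(\gamma(t_k))}{\|\phi(\gamma(t_k))\|}\to e.$$

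*Then $X_{Be}$ is bounded on $\gamma$ for every $B\in\mathcal B$. If $\mathcal B$ is transitive, then $\|X_c(\gamma(t))\|\le\|c\|$ for all $c\in T_p\mathbb M$ and $t\ge0$.*

**Proof.** Let $b(x)=\lim_{t\to\infty}(d(x,\gamma(t))-t)$ be the Busemann function. It is convex and $C^1$. Its gradient has norm one, and $-\operatorname{grad}b(x)$ is the initial velocity of the ray from $x$ asymptotic to $\gamma$. In particular,

$$\frac{\mu(x,\gamma(t_k))}{d(x,\gamma(t_k))}\to-\mathcal T^*_{\phi(x)}\operatorname{grad}b(x).$$

Put $y=\gamma(t_k)$ in (3.1), divide by $d(x,y)\|\phi(y)\|$, and let $k\to\infty$. We obtain

$$\langle X_{Be}(x),\operatorname{grad}b(x)\rangle\le0\qquad\text{for all }x\in\mathbb M.$$

Hence the flow $\psi_s$ of $X_{Be}$, which consists of isometries, does not increase $b$ for $s\ge0$.

The unit speed ray $\sigma=\psi_s\circ\gamma$ thus satisfies $b(\sigma(t))\le b(\gamma(t))=-t$. The function $b(\sigma(t))+t$ is convex, nondecreasing and bounded above, so it is constant. It follows that $\sigma'=-\operatorname{grad}b$, and $\sigma$ is asymptotic to $\gamma$. The distance between these rays is convex and bounded, hence nonincreasing:

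$$d(\psi_s\gamma(t),\gamma(t))\le d(\psi_sp,p).$$

Dividing by $s$ and letting $s\downarrow0$ gives $\|X_{Be}(\gamma(t))\|\le\|Be\|$.

If $\mathcal B$ is transitive, every $X_c$ is bounded on $\gamma$ by linearity. By (2.1), its norm is then nonincreasing along $\gamma$. □

**Theorem 4.2.** *Let $\mathcal B$ be a transitive set of positive operators on $T_p\mathbb M$. A pair that is well posed for $\mathcal B$ at $p$ exists if and only if $\mathbb M$ is flat. Flatness already follows from univalence together with $D_p=T_p\mathbb M$.*

**Proof.** If $D_p=T_p\mathbb M$, then $\phi$ is a homeomorphism onto $T_p\mathbb M$, so $\|\phi\|\to\infty$ along every ray from $p$. After passing to a subsequence, Lemma 4.1 applies to each such ray. These rays cover $\mathbb M$, so $\|\mathcal T_u\|\le1$ for all $u$. Theorem 3.5 gives flatness. The converse is Theorem 1.1. □

We now allow $D_p\ne T_p\mathbb M$ and ask only for uniqueness. We use the following theorem of Kovalev [13]. Suppose that $f:\mathbb R^2\to\mathbb R^2$ is nonconstant and, for some $\delta>0$,

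$$\langle f(y)-f(x),y-x\rangle\ge\delta\|f(y)-f(x)\|\,\|y-x\|\qquad\text{for all }x,y. \tag{4.1}$$

Then $f$ is quasisymmetric. In particular, $\|f(tv)\|\to\infty$ as $t\to\infty$ for each $v\ne0$.

**Theorem 4.3.** *Let $\mathcal B$ be a nonempty open subset of the symmetric positive operators on $T_p\mathbb M$. The following are equivalent.*

(a) *$\mathbb M$ has constant curvature.*

(b) *Some pair is tangent at $p$ and univalent for $\mathcal B$ at $p$.*

(c) *Some pair is univalent at $p$ for all symmetric positive operators.*

*In curvature $-k^2$, $k>0$, one can use the transport* (3.3) *and the retraction*

$$R_p(u)=\exp_p\Big(\frac{\operatorname{artanh}(k\|u\|)}{k\|u\|}\,u\Big),\qquad\|u\|<1/k. \tag{4.2}$$

*For this pair,* (1.2) *has at most one solution for every positive $B$ and every monotone $\Pi$. It has exactly one if, in addition, $\Pi$ has the surjectivity property and bounded domain.*

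**Proof.** We begin with a formula valid on any symmetric space for the transport (3.3). If $q=\exp_px$ and $w=D\exp_p(x)z$, then (2.2) gives

$$\mathcal T^*_{\phi(q)}w=S_xz,\qquad S_x=\frac{\sinh(2\sqrt{K_x})}{2\sqrt{K_x}}. \tag{4.3}$$

**Proof that (a) implies (b) and (c).** The flat case is clear. In curvature $-k^2$, put $r=\|x\|$. The retraction (4.2) gives

$$\phi(\exp_px)=\frac{\tanh(kr)}{kr}\,x.$$

The derivative of this map is $\cosh^{-2}(kr)$ on $\mathbb Rx$ and $\tanh(kr)/(kr)$ on $x^\perp$. It therefore equals $\cosh^{-2}(kr)S_x$.

By (4.3), along the geodesic $\gamma$ joining two distinct points $q_0,q_1$,

$$(\phi\circ\gamma)'(t)=\cosh^{-2}\big(k\,d(p,\gamma(t))\big)\,\mu(q_0,q_1).$$

So $\phi(q_1)-\phi(q_0)$ is a positive multiple of $\mu(q_0,q_1)\ne0$, and (3.1) holds for every positive $B$. Lemmas 3.1, 2.3 and 2.4 give all the assertions about this pair.

**Proof that (c) implies (a).** Suppose that $\mu(x,y)$ and $\phi(y)-\phi(x)$ are not positively proportional for some $x\neq y$. Then some $c$ satisfies

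$$\langle c,\mu(x,y)\rangle>0>\langle c,\phi(y)-\phi(x)\rangle.$$

The operator $B=\langle c,\cdot\rangle c+\varepsilon I$ violates (3.1) for small $\varepsilon>0$, a contradiction.

Along a geodesic $\gamma$ from $x$ to $y$ we have $\mu(x,\gamma(t))=t\mu(x,y)$. Hence the diffeomorphism $\phi$ maps geodesics into straight lines. By Beltrami's theorem [8], a Riemannian manifold with such a chart has constant curvature.

**Proof that (b) implies (a).** By Theorem 3.3, $\mathbb M$ is symmetric and the transport at $p$ is (3.3). Choose $B_0\in\mathcal B$ and $\varepsilon>0$ such that $B_0+E\in\mathcal B$ for every symmetric $E$ with $\|E\|\le\varepsilon$.

Letting $y\to x$ in (3.1) gives, for every tangent vector $w\ne0$,

$$\langle\mathcal T^*w,(B_0+E)D\phi(w)\rangle\ge0.$$

Take for $E$ the multiple by $\varepsilon$ of a symmetric orthogonal map sending the direction of $D\phi(w)$ to that of $-\mathcal T^*w$. Put $h=B_0\,\phi\circ\exp_p$ and $\delta=\varepsilon/\|B_0\|\le1$. Using (4.3), we obtain

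$$\langle S_xz,Dh(x)z\rangle\ge\delta\|S_xz\|\,\|Dh(x)z\|>0\qquad(x,z\in T_p\mathbb M,\ z\ne0). \tag{4.4}$$

We distinguish two cases according to the rank of $\mathbb M$, counting its Euclidean factor.

*Rank at least two.* Every unit vector $v$ lies in a plane $\mathfrak a\subset T_p\mathbb M$ on which $\mathcal R(x,z)=0$. Thus $S_xz=z$ for $x,z\in\mathfrak a$.

Let $f$ be the restriction of $h$ to $\mathfrak a$, followed by orthogonal projection onto $\mathfrak a$. Integrating (4.4) along segments shows that $f$ is injective and satisfies (4.1). By Kovalev's theorem, $\|\phi(\exp_p(tv))\|\to\infty$.

Lemma 4.1 and (2.2) now show that $\cosh(t\sqrt{K_v})$ is bounded for $t\ge0$. Hence $K_v=0$. Since $v$ was arbitrary and $\mathbb M$ is homogeneous, it is flat.

*Rank one.* Suppose the curvature is not constant. Then $\mathbb M$ is a complex, quaternionic or octonionic hyperbolic space of dimension at least two over its algebra. It contains a totally geodesic complex hyperbolic plane through $p$, whose tangent space we identify with $\mathbb C^2$.

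For some $k>0$ and all nonzero $x\in\mathbb C^2$, the operator $K_x$ has the eigenvalues $0$, $4k^2\|x\|^2$ and $k^2\|x\|^2$ on $\mathbb Rx$, $\mathbb R\,ix$ and $(\mathbb Cx)^\perp\cap\mathbb C^2$, respectively. Consider the closed curve

$$\sigma(t)=\big(\sqrt{1-\eta^2},\ \eta e^{it}\big),\qquad\eta=\delta/4.$$

Its velocity is $\sigma'=\eta^2i\sigma+\nu$, where $\nu$ is orthogonal to $\mathbb C\sigma$. Therefore

$$S_{r\sigma}\sigma'=\eta^2\frac{\sinh4kr}{4kr}\,i\sigma+\frac{\sinh2kr}{2kr}\,\nu.$$

As $r\to\infty$, the direction of this vector converges to $i\sigma(t)$, uniformly in $t$. The vector $i\sigma(t)$ is within $2\eta=\delta/2$ of $c=(i,0)$. For large $r$, the direction of $S_{r\sigma}\sigma'$ is thus at distance less than $\delta$ from $c$. Inequality (4.4) then gives

$$\frac d{dt}\langle c,h(r\sigma(t))\rangle>0\qquad\text{for all }t.$$

This is impossible for a periodic function. The curvature is therefore constant. □

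For the canonical pair, one can determine every admissible symmetric operator.

**Theorem 4.4.** *Let $\mathbb M$ be symmetric, and let $B$ be a symmetric positive operator on $T_p\mathbb M$. The canonical pair is well posed for $\{B\}$ at $p$ if and only if $\mathbb M$ is a Riemannian product whose factors are tangent at $p$ to the eigenspaces of $B$. A product with one factor is allowed.*

**Proof.** Assume well-posedness. Here $\phi=\log_p$, so Lemma 4.1 applies to the ray in any unit direction $v$, with $e=v$. It shows that $\cosh(t\sqrt{K_v})Bv$ is bounded, whence $K_vBv=0$.

On a symmetric Hadamard manifold, $\langle\mathcal R(x,y)y,x\rangle=0$ implies $\mathcal R(x,y)=0$ [11]. Hence $\mathcal R(v,Bv)=0$ for all $v$. If $Bx=\alpha x$ and $By=\beta y$ with $\alpha\ne\beta$, the choice $v=x+y$ gives $\mathcal R(x,y)=0$.

By the pair symmetry of $\mathcal R$, each eigenspace of $B$ is invariant under all curvature endomorphisms. These generate the holonomy algebra, because $\nabla\mathcal R=0$. The de Rham decomposition theorem gives the product.

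Conversely, let $\mathbb M=\prod_j\mathbb M_j$, with $B=\beta_jI$ on the $j$-th factor. Then $K_vBv=0$ for all $v$, and

$$Y_{a,B}=X_a+\sum_j\beta_j\operatorname{grad}\tfrac12d_j(p_j,\cdot)^2.$$

This field is strongly monotone, so Lemmas 2.3 and 2.4 apply. □

For the positive definite matrices of Example 3.4, the admissible symmetric operators are therefore exactly the positive ones that are scalar on $\mathbb Rp$ and scalar on its orthogonal complement.

**Example 4.5.** For parallel translation, uniqueness can fail even when $a=0$ and $B$ is arbitrarily close to $I$. Take the hyperbolic plane of curvature $-1$, the exponential retraction, and any nonscalar positive $B$. In polar coordinates about $p$,

$$Y_{0,B}=r\big(\alpha(\theta)e_r+\beta(\theta)e_\theta\big),$$

where $\alpha>0$ and $\beta\not\equiv0$. In the orthonormal frame $(e_r,e_\theta)$, the symmetric part of $\nabla Y_{0,B}$ is

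$$\begin{pmatrix}\alpha&\frac12(1-r)\beta\\ \frac12(1-r)\beta&r\alpha\end{pmatrix}+o(1)\qquad(r\to\infty).$$

Where $\beta\ne0$, its determinant is negative for large $r$. So $Y_{0,B}$ is not monotone. By Lemma 2.3, (1.2) has two solutions for some Lipschitz convex $g$. □

**Remark 4.6.** Definition 2.2 concerns all residuals $a$. For scalar operators this amounts to bounded residuals with unrestricted step sizes, since (1.2) can be divided by $\lambda$. Our obstructions are global and do not conflict with the local convergence theory of [2].

Theorem 4.3 leaves one case open: a nontangent pair with $D_p\ne T_p\mathbb M$ that is univalent only for a proper open set of symmetric positive operators. There Theorem 3.2 gives homogeneity, and we do not know whether constant curvature follows. □
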